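\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Sequential Naive Learning without Probability Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sequential model of Arieli, Babichenko, and Mueller-Frank, each agent turns the counts of earlier actions into a prior, updates it with her signal, and applies a decision rule $\sigma$ to the posterior. With DeGroot priors, only probability matching makes actions converge to the state in every information structure. We determine how far this result can be improved by changing the way priors are formed. Every rule with $\sigma(0)=0$ and $\sigma(1)=1$ can be made to learn. One explicit prior formation function serves all such rules with $\int_0^1\sigma=\frac12$, including expected utility maximization, and this set of rules cannot be enlarged. We then prove two lower bounds on randomization that hold for all prior formation functions. First, priors can be made to converge almost surely to the state in every information structure if and only if $\int_0^1\sigma(y)y^{-2}dy$ and its mirror image diverge, a test that probability matching barely passes. Second, when information structures differ across agents, learning can be guaranteed only if the rule randomizes at every interior belief.
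\end{abstract}

\section{Introduction}\label{sec:intro}
People who choose in sequence often know how many of their predecessors chose each option, and little else. Such counts are useful only if enough choices reflect private information. Rational agents may stop using their signals before the truth has emerged, even when they see the whole history (Banerjee \cite{Ban}; Bikhchandani, Hirshleifer, and Welch \cite{BHW}). It is therefore natural to ask what kind of behavior does aggregate information.

Arieli, Babichenko, and Mueller-Frank \cite{ABM}, henceforth ABM, study this question for heuristics with three steps. An agent forms a prior from the counts, combines it with her signal by Bayes' rule, and applies a decision rule that maps the posterior to a mixed action. A heuristic satisfies \emph{adequate learning} if actions converge in probability to the state in every information structure. ABM show that when the prior is the observed share of action $1$ (DeGroot prior formation), adequate learning holds exactly for probability matching. They also show that this heuristic learns when agents have different information structures, unknown to one another. They read these results as a normative foundation for probability matching, and leave general prior formation as an open problem.

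The question of this paper is how much of that foundation survives when prior formation is unrestricted. Which decision rules can be paired with \emph{some} prior formation function so that society learns? The answer differs across the three guarantees that the ABM heuristic provides.

\paragraph{Convergence of actions} No randomization is needed. Theorem \ref{th:adequate} constructs a prior formation function under which a decision rule satisfies adequate learning if and only if it acts correctly under certainty and chooses each action half of the time when the posterior is uniformly distributed. Expected utility maximization and probability matching both qualify, and the error probability vanishes polynomially. No prior formation function serves a strictly larger set of rules. Changing one parameter covers any other rule that acts correctly under certainty.

\paragraph{Convergence of priors} Under the ABM heuristic the priors also converge to the state almost surely. Theorem \ref{th:complete} characterizes, by an integral test, the decision rules for which this is possible. Probability matching chooses an action that is correct with small probability $y$ with probability $y$. If this is reduced to $y^{1+\varepsilon}$, or even to $y/\log^2(1/y)$, then every prior formation function fails.

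\paragraph{Unspecified information} Theorem \ref{th:unspecified} shows that when information structures may differ across agents, a rule that is deterministic at even one interior belief fails with every prior formation function. The counterexamples use only symmetric binary signals, each correct with probability at least $0.73$.

\medskip
Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} sets out the model. Section \ref{sec:iid} treats identically distributed signals and Section \ref{sec:unspec} the unspecified information model. Sections \ref{sec:ext} and \ref{sec:conc} contain extensions and remarks. The theorems are proved in Section \ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}
Apart from ABM, the closest paper is Cheng, Hann-Caruthers, and Tamuz \cite{CHT}. They give a deterministic protocol that achieves asymptotic learning with bounded signals. Their agents observe the ordered history and know the distribution of the binary signals, and the exponent in their error bound depends on that distribution. We borrow their idea of letting previously revealed signals determine who reveals next. For expected utility maximization, Theorem \ref{th:adequate} gives a deterministic protocol that uses only the counts, is the same for all information structures, and has a common error exponent. Theorem \ref{th:unspecified} shows where derandomization from counts stops being possible. For known binary signals and randomly selected revealing agents, Peres, R\'acz, Sly, and Stuhl \cite{PRSS} find that the optimal error is of order $1/t$.

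Our construction alternates between stages that challenge one action and stages that challenge the other. This device goes back to Cover's finite-memory test \cite{Cover} and was used for social learning by Drakopoulos, Ozdaglar, and Tsitsiklis \cite{DOT}. Varying a threshold in order to obtain a smooth average response is the idea behind dithered quantization (see Gray and Stockham \cite{GS}). The drift inequality for probability matching, of which we use a quantitative form, is due to ABM.

Two other papers show that departures from rationality can help. Arieli, Babichenko, M\"uller, Pourbabaee, and Tamuz \cite{Cond} study expected utility maximizers who underestimate the quality of others' signals, in a model with ordered histories and unbounded signals. Arieli, Babichenko, and Mueller-Frank \cite{Over} obtain learning through probability overmatching when agents interact repeatedly on a network. Theorem \ref{th:complete} limits how much overmatching the sequential model can tolerate.

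\section{The Model}\label{sec:model}
We use the model of ABM. The state is $\omega\in\{0,1\}$, and both values have positive probability. We write $\p_\omega$ and $\E_\omega$ for probability and expectation given the state. Starting from one action of each kind, agents $t=3,4,\ldots$ choose actions $a_t\in\{0,1\}$ and wish to match the state. Agent $t$ observes the number $k_t$ of earlier actions $1$ and the number $m_t=t-1-k_t$ of earlier actions $0$. We call $k_t$ the \emph{count}.

\subsubsection*{The Information Structure}
An information structure $F$ is a pair of distinct, mutually absolutely continuous signal distributions $F_0,F_1$. Given the state, signals are independent and, except in Section \ref{sec:unspec}, have the common law $F_\omega$. Let $\ell=\log(dF_1/dF_0)$ be the log-likelihood ratio of a signal. It is finite and nonconstant, and $\E_0e^\ell=1$. Conversely, any nondegenerate law on $\mathbb R$ with $\E e^\ell=1$ is the state-$0$ law of $\ell$ in some information structure: take $\ell$ as the signal and set $dF_1=e^\ell dF_0$.

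Let $\Lambda(z)=1/(1+e^{-z})$, which maps log-odds in $[-\infty,\infty]$ to probabilities. For $u>0$, let $B_u$ be the structure with a binary signal that matches the state with probability $\Lambda(u)$. Under $B_u$ we have $\ell=\pm u$.

\subsubsection*{Belief Updating and Decision Rule}
A \emph{prior formation function} is a map $b:\mathbb N\times\mathbb N\to[0,1]$. Agent $t$ assigns prior probability $b(m_t,k_t)$ to state $1$. We write
\[
z_t(k)=\Lambda^{-1}\big(b(t-1-k,k)\big)\in[-\infty,\infty]
\]
for her prior log-odds at count $k$. By Bayes' rule her posterior is $\Lambda(z_t(k_t)+\ell)$.

A \emph{decision rule} is a nondecreasing function $\sigma:[0,1]\to[0,1]$ that is continuous at $0$ and $1$.\footnote{ABM also require one-sided continuity. Our results hold with or without it.} An agent with posterior $y$ plays $1$ with probability $\sigma(y)$. Probability matching is $\sigma(y)=y$, and expected utility maximization is $\sigma(y)=\mathbf 1\{y\ge\frac12\}$. We call $\sigma$ \emph{proper} if $\sigma(0)=0$ and $\sigma(1)=1$, and we call $\int_0^1\sigma(y)dy$ its \emph{mean}.

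Put $\Phi=\sigma\circ\Lambda$. In state $\omega$, an agent with prior log-odds $z$ plays $1$ with probability
\[
G_\omega(z)=\E_\omega\Phi(z+\ell).
\]
We call $G_\omega$ the \emph{response function}. It is nondecreasing. If $\sigma$ is proper, then $G_\omega$ is continuous at $-\infty$ and $\infty$, where it equals $0$ and $1$.

\section{Learning under General Prior Formation}\label{sec:iid}
We consider two notions of learning. The first is that of ABM.

\begin{definition}
\emph{Asymptotic learning} holds if $\p(a_t=\omega)\to1$. A heuristic $(b,\sigma)$ satisfies \emph{adequate learning} if asymptotic learning holds in every information structure.
\end{definition}

An improper rule never learns, since in one of the states its error probability is at least $\max\{\sigma(0),1-\sigma(1)\}$. The second notion concerns beliefs, and its name follows Smith and S{\o}rensen \cite{SS}.

\begin{definition}
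A heuristic $(b,\sigma)$ with $\sigma$ proper satisfies \emph{complete learning} if, in every information structure, $b(m_t,k_t)\to\omega$ almost surely.
\end{definition}

Complete learning gives $G_\omega(z_t(k_t))\to\omega$ almost surely, and so implies adequate learning. The proof of ABM's Theorem 1 shows that their heuristic satisfies both.

\subsection{Adequate Learning}
Our first result finds a maximal set of decision rules that a single prior formation function can serve.

\begin{theorem}\label{th:adequate}
For every $\theta\in(0,1)$ there is a prior formation function $b^\theta$ with the following properties.
\begin{enumerate}
\item[(i)] The heuristic $(b^\theta,\sigma)$ satisfies adequate learning if and only if $\sigma$ is proper and has mean $\theta$. In that case $\p(a_t\ne\omega)=O(t^{-1/17})$ in every information structure $F$, with a constant that depends on $F$ and $\sigma$.
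\item[(ii)] No prior formation function satisfies adequate learning with all of these decision rules and one more.
\end{enumerate}
\end{theorem}

In particular, a decision rule is part of some heuristic that satisfies adequate learning if and only if it is proper. The uniqueness of probability matching in ABM is thus a feature of the DeGroot prior. That prior imposes the condition $\sigma(y)=y$ at every belief, whereas $b^\theta$ imposes one linear condition on a proper rule. The function $b^{1/2}$ serves expected utility maximization and all the rules
\begin{equation}\label{eq:gamma}
\sigma_\gamma(y)=\frac{y^\gamma}{y^\gamma+(1-y)^\gamma},\qquad\gamma>0,
\end{equation}
among which $\sigma_1$ is probability matching.

\subsubsection*{Proof Outline of Theorem \ref{th:adequate}}
An expected utility maximizer whose prior is drawn uniformly from $(0,1)$ acts exactly like a probability matcher with prior $\frac12$. More generally, a uniform prior turns any proper rule into a mixture of probability matchers. Hence agents whose priors run through a fine grid play $1$ with frequency above the mean of $\sigma$ in state $1$ and below it in state $0$.

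We embed this test in the counts. Most agents are given a prior that makes them follow the majority. In each round one agent, the \emph{probe}, is given a grid point instead. The number of minority actions both records the results and determines who probes next. Since this number is spread over many values, any given agent is unlikely to be a probe. After many rounds the result is compared with $\theta$, and the majority is kept or overturned. Part (ii) follows because weak signals cannot offset a shift of the decision rule.

\subsection{Complete Learning}
Under $b^\theta$ some agents keep receiving moderate priors forever. The next result shows exactly when this can be avoided.

\begin{theorem}\label{th:complete}
Let $\sigma$ be proper. There is a prior formation function $b$ such that $(b,\sigma)$ satisfies complete learning if and only if
\begin{equation}\label{eq:test}
\int_0^1\frac{\sigma(y)}{y^2}\,dy=\infty\qquad\text{and}\qquad\int_0^1\frac{1-\sigma(y)}{(1-y)^2}\,dy=\infty .
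\end{equation}
\end{theorem}

For probability matching both integrals diverge, but only logarithmically. In the family \eqref{eq:gamma}, complete learning is possible exactly when $\gamma\le1$, so probability matching is the most decisive member that permits it. A rule that behaves like $y/\log^p(1/y)$ near $0$ passes the first test exactly when $p\le1$. The shape of $\sigma$ away from the endpoints is irrelevant.

The lower bound assumes no monotonicity, continuity, or size invariance of $b$. It also constrains observed behavior. Suppose that $b$ tends to $0$ or $1$ whenever the share of action $1$ does. Then the share can converge almost surely to the state in every information structure only if \eqref{eq:test} holds.

\subsubsection*{Proof Outline of Theorem \ref{th:complete}}
If the first integral is finite, we construct an information structure with rare, very misleading signals. At all low priors, it produces action $1$ in state $0$ at least as often as $B_2$ does in state $1$. A prior formation function that lets a correct herd persist under the first structure must then let an incorrect herd persist under the second.

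For sufficiency, we move the grid of priors far toward the current majority, by $A$ in log-odds, and truncate the part that is still moderate. Truncation changes the average response by $O(e^{-A})$. The test has a margin that, multiplied by $e^A$, tends to infinity when \eqref{eq:test} holds. The truncated test therefore still separates the states.

\section{Learning in the Unspecified Information Model}\label{sec:unspec}
Now let agent $t$ have her own information structure $F^t$, which she uses to compute $\ell$. ABM call the sequence $(F^t)$ \emph{uniformly informative} if the variance of the private belief $\Lambda(\ell)$ under equally likely states is bounded away from zero. Their Theorem 2 states that DeGroot priors and probability matching achieve asymptotic learning for every such sequence. The variance for $B_u$ is $(\Lambda(u)-\frac12)^2$, so any sequence $(B_{u_t})$ with $u_t\ge1$ is uniformly informative.

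\begin{theorem}\label{th:unspecified}
Suppose that $\sigma(y)\in\{0,1\}$ for some $y\in(0,1)$. For every prior formation function $b$ there is a sequence $u_t\ge1$ such that asymptotic learning fails for $(b,\sigma)$ when agent $t$ has information structure $B_{u_t}$.
\end{theorem}

So randomization can be removed from ABM's first theorem but not from their second. The sequence $(u_t)$ is fixed in advance and does not react to realized actions. For example, expected utility maximizers who use $b^{1/2}$ learn when all of them have structure $B_1$, yet fail to learn after suitably chosen agents are given \emph{better} signals.

\subsubsection*{Proof Outline of Theorem \ref{th:unspecified}}
Suppose that $\sigma$ vanishes near $0$. To escape a wrong herd, society must occasionally give an agent a prior at which a signal of strength $1$ can induce dissent. An agent with that prior and a signal of strength $3$ errs in state $0$ with probability bounded away from zero. Learning therefore requires the dates of such priors to be unpredictable.

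We make them predictable. Very well informed agents freeze the count in state $0$, so we can choose the dates at which ordinary agents act. A compactness argument leaves two cases. Either finitely many patterns of dates cover all counts, and one pattern is likely, or we can push most of the probability onto a single count. Both cases produce infinitely many agents who are likely to err.

\section{Extensions}\label{sec:ext}
\subsubsection*{Mixed Populations}
Let each agent independently be a probability matcher with probability $\varepsilon$ and an expected utility maximizer otherwise. This is the model with $\sigma(y)=\varepsilon y+(1-\varepsilon)\mathbf 1\{y\ge\frac12\}$. By ABM's Theorem 1, adequate learning under DeGroot priors requires $\varepsilon=1$. Under $b^{1/2}$ it holds for every $\varepsilon\in[0,1]$. Complete learning is attainable if and only if $\varepsilon>0$.

\subsubsection*{Interior Priors}
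Our constructions use the priors $0$ and $1$, as the model allows. This is only a convenience. For any given proper rule, Lemma \ref{lem:interior} below yields adequate learning, and complete learning under \eqref{eq:test}, with all priors in $(0,1)$.

\subsubsection*{Monotone Priors}
The function $b^\theta$ is not monotone in the count. For expected utility maximizers this is unavoidable, even under the single structure $B_1$. There $(G_0,G_1)$ takes only the values $(0,0)$, $(\Lambda(-1),\Lambda(1))$, and $(1,1)$. Suppose that $z_t(k)$ is nondecreasing in $k$, and consider the lowest possible path of the count, on which action $0$ is taken whenever it has positive probability. If $G_0>0$ at infinitely many dates on this path, then the agents at those dates err in state $0$ with probability at least $\Lambda(-1)$ at every possible count. Otherwise the path has finitely many actions $1$, and in state $1$ it is followed forever with positive probability. Learning fails in both cases.

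\section{Concluding Remarks}\label{sec:conc}
The case for probability matching depends on what is asked of learning. Convergence of actions under identically distributed signals requires no randomization. Convergence of priors requires agents to act against their beliefs nearly as often as matchers do, in the sense of \eqref{eq:test}. Robustness to unspecified information requires them to randomize at every interior belief.

The prior formation functions built here establish what is possible. They are not meant to describe behavior, and we have not optimized the exponent in Theorem \ref{th:adequate}. Unlike the first two theorems, Theorem \ref{th:unspecified} gives only a necessary condition. We do not know whether every proper rule that mixes at all interior beliefs can be made to learn in the unspecified model.

\section{Proofs}\label{sec:proofs}
We often compare two count processes by driving them with the same independent uniform variables $U_t\in(0,1)$, with agent $t$ playing $1$ when $U_t$ is at most her response. Counts rise by $0$ or $1$ in each period. Hence \emph{one process can overtake the other only from a common count, at which it plays $1$ and the other plays $0$}. We also use the fact that asymptotic learning implies $\E_\omega k_t/t\to\omega$.

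For a proper rule, let $\xi$ be a real random variable, independent of everything else, with
\[
\p(\xi<z)\le\Phi(z)\le\p(\xi\le z)\qquad\text{for all }z\in\mathbb R.
\]
Let $\eta$ be an independent variable with distribution function $\Lambda$. Then $\Lambda(\eta)$ is uniform on $(0,1)$. Since $\eta$ is symmetric and has no atoms,
\begin{equation}\label{eq:dither}
\E\,\Phi(\eta+v)=\E\,\Lambda(v-\xi)\qquad\text{for all }v\in\mathbb R .
\end{equation}
For $A\in\mathbb R$ put $X_A=\Lambda(-A-\xi)$. By \eqref{eq:dither}, $\E X_0$ is the mean of $\sigma$. By Tonelli's theorem and the substitution $y=\Lambda(z)$,
\begin{equation}\label{eq:moment}
\E e^{-\xi}=\int_{\mathbb R}e^{-z}\Phi(z)\,dz=\int_0^1\frac{\sigma(y)}{y^2}\,dy .
\end{equation}
Finally, since $i/(M+1)\in[(i-1)/M,i/M]$, every nondecreasing $g:(0,1)\to[0,1]$ satisfies
\begin{equation}\label{eq:grid}
\Big|\frac1M\sum_{i=1}^Mg\Big(\frac i{M+1}\Big)-\int_0^1g\Big|\le\frac1M .
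\end{equation}

\begin{lemma}\label{lem:drift}
Let $\sigma$ be proper. For every information structure there is $\kappa>0$ such that, for all $A$,
\begin{align*}
\E\,G_0(\eta-A)&\le\E X_A-\kappa\,\E[X_A^2(1-X_A)],\\
\E\,G_1(\eta-A)&\ge\E X_A+\kappa\,\E[X_A(1-X_A)^2].
\end{align*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:drift}}]
Let $L=e^\ell$ and $\kappa=\E_0[(L-1)^2/(1+L)]>0$. For $x\in(0,1)$ put
\[
q_x=\frac{xL}{1-x+xL},\qquad J_x=\E_0\Big[\frac{(L-1)^2}{1-x+xL}\Big]\in[\kappa,\infty).
\]
We have
\[
\frac{q_x-x}{x(1-x)}=\frac{L-1}{1-x+xL}=(L-1)-\frac{x(L-1)^2}{1-x+xL}.
\]
As $\E_0L=1$, this gives $\E_0q_x-x=-x^2(1-x)J_x$, and then
\[
\E_1q_x-x=\E_0[(L-1)(q_x-x)]+\E_0[q_x-x]=x(1-x)^2J_x .
\]
By \eqref{eq:dither}, $\E\,G_\omega(\eta-A)=\E_\omega\Lambda(-A-\xi+\ell)=\E_\omega q_{X_A}$. Conditioning on $\xi$ proves the lemma.
\end{proof}

\subsubsection*{The Staged Prior Formation Function}
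A \emph{test} is a triple $(Z,\theta,\delta)$, where $Z$ is a finite list of real numbers, $\theta\in[0,1]$, and $\delta\in(0,1]$. Write $\overline G(Z)$ for the average of $G$ over the list. A sequence of tests $(Z_j,\theta_j,\delta_j)_{j\ge1}$ \emph{selects $0$} for $G$ if $\overline G(Z_j)\le\theta_j-\delta_j$ for all large $j$. It \emph{selects $1$} if $\overline G(Z_j)\ge\theta_j+\delta_j$ for all large $j$.

Each sequence of tests defines a prior formation function, as follows. Set $N_1=2$. Given $N_j$, let $n_j$ be the least multiple of $|Z_j|$ that is at least $2N_j/\delta_j^2$, and put
\[
w_j=N_j+n_j+1,\qquad N_{j+1}=N_j+(n_j+1)w_j .
\]
Let $z_{j,1},\ldots,z_{j,n_j}$ run cyclically through $Z_j$. Define cutoffs by $c_1=1$ and
\[
c_{j+1}=\begin{cases}\theta_jn_j&\text{if $j$ is odd},\\ N_{j+1}-(1-\theta_j)n_j&\text{if $j$ is even}.\end{cases}
\]
\emph{Stage $j$} consists of the agents $N_j<t\le N_{j+1}$. Odd stages \emph{challenge} action $0$ and even stages challenge action $1$. A stage has an opening block of $w_j$ agents, followed by $n_j$ rounds of $w_j$ agents each. Within each round the agents are labeled $w_j-1,w_j-2,\ldots,0$, in this order.
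\begin{itemize}
\item An agent in the opening block has prior $1$ if the count exceeds $c_j$, and prior $0$ otherwise.
\item An agent in round $r$ is a \emph{probe} if the majority action so far is the challenged one and the number of minority actions equals her label. A probe has prior log-odds $z_{j,r}$.
\item Every other agent has prior equal to the majority action. (In a tie, regard $0$ as the majority.)
\end{itemize}
Since $t=m+k+1$, these priors depend only on $(m,k)$.

Let $K_j$ be the count at the start of stage $j$, and call $H_j=\mathbf 1\{K_j>c_j\}$ the \emph{mode} of the stage.

\begin{lemma}\label{lem:stage}
Suppose that all agents have response function $G$, with $G(-\infty)=0$ and $G(\infty)=1$, and that the tests select $a$ for $G$. Start the process from any count at the beginning of any stage.
\begin{enumerate}
\item[(i)] In stage $j$ all agents other than probes have prior $H_j$, and probes occur only if the stage challenges $H_j$. Almost surely $H_j=a$ for all large $j$.
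\item[(ii)] Let $V_j=\sum_{r=1}^{n_j}G(z_{j,r})(1-G(z_{j,r}))$. For all large $j$ and all agents $t$ in stage $j$,
\[
\p(a_t\ne a)\le6e^{-N_{j-4}}+V_{j-2}^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:stage}}]
Every agent in the opening block has prior $H_j$ and plays $H_j$. After that block, $H_j$ has been played at least $w_j$ times and the other action at most $N_j$ times. If the stage does not challenge $H_j$, all remaining agents also play $H_j$.

If it does, each round contains exactly one probe. Indeed, by induction the number $h$ of minority actions at the start of round $r$ is at most $N_j+r-1<w_j-1$. The agents with labels above $h$ follow the majority, and the agent labeled $h$ is a probe. Later agents in the round have labels below the number of minority actions. That number stays below $w_j$, so the majority does not change.

We may therefore generate the process from independent Bernoulli variables $\beta_{j,r}$ with means $G(z_{j,r})$: the probe in round $r$ of stage $j$, if there is one, plays $\beta_{j,r}$. Put $S_j=\sum_r\beta_{j,r}$.

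If stage $j$ does not challenge $H_j$, then $H_{j+1}=H_j$, because $H_j$ has been played more than $n_j$ times. If $j$ is odd and $H_j=0$, then $K_{j+1}=K_j+S_j$. So $H_{j+1}=1$ exactly when $S_j>\theta_jn_j-K_j$. If $j$ is even and $H_j=1$, the number of actions $0$ at the end of the stage is $N_j-K_j+n_j-S_j$. So $H_{j+1}=1$ exactly when $S_j>\theta_jn_j+N_j-K_j$.

Call stage $j$ \emph{good} if $S_j\le\theta_jn_j-N_j$ in the case $a=0$, and if $S_j>\theta_jn_j+N_j$ in the case $a=1$. A good stage preserves mode $a$. If it challenges $1-a$, it also turns mode $1-a$ into mode $a$. Hence two consecutive good stages are followed by mode $a$.

Hoeffding's inequality \cite{Hoe} states that a sum of $n$ independent Bernoulli variables deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/n}$. Since $N_j\le\delta_jn_j/2$, for all large $j$ we obtain
\begin{equation}\label{eq:good}
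\p(\text{stage $j$ is not good})\le e^{-\delta_j^2n_j/2}\le e^{-N_j}.
\end{equation}
The Borel--Cantelli lemma now gives (i). Moreover, $\p(H_j\ne a)\le2e^{-N_{j-2}}$ for large $j$.

For (ii), we first show that
\begin{equation}\label{eq:anti}
\p(S_j=s)\le V_j^{-1/2}\qquad\text{for every integer }s.
\end{equation}
For $|v|\le\pi$ we have
\[
|1-p+pe^{iv}|^2=1-4p(1-p)\sin^2(v/2)\le\exp\big(-4p(1-p)v^2/\pi^2\big).
\]
Fourier inversion gives $\p(S_j=s)\le\frac1{2\pi}\int_{\mathbb R}e^{-2V_jv^2/\pi^2}dv=\sqrt{\pi/(8V_j)}$, which proves \eqref{eq:anti}.

Take $a=0$. The case $a=1$ is the same, with actions $0$ counted instead. Outside an event of probability at most $6e^{-N_{j-4}}$ we have $H_{j-2}=H_{j-1}=H_j=0$. Given these modes, agent $t$ can play $1$ only if $j$ is odd and she is a probe. If she has label $h$ in round $r$, this requires
\[
K_{j-2}+S_{j-2}+\sum_{r'<r}\beta_{j,r'}=h .
\]
The variable $S_{j-2}$ is independent of the other two terms jointly. By \eqref{eq:anti}, this equation holds with probability at most $V_{j-2}^{-1/2}$.
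\end{proof}

\subsubsection*{Proofs of the Theorems}
\begin{proof}[\textbf{Proof of Theorem \ref{th:adequate}}]
Let $b^\theta$ be the staged prior formation function for the tests
\[
Z_j=\Big(\Lambda^{-1}\big(\tfrac i{j+1}\big)\Big)_{i=1}^j,\qquad\theta_j=\theta,\qquad\delta_j=\frac1j .
\]
Improper rules never learn, so let $\sigma$ be proper. By \eqref{eq:grid}, $\overline G_\omega(Z_j)\to\E\,G_\omega(\eta)$.

Suppose that $\sigma$ has mean $\theta$, and fix an information structure. Lemma \ref{lem:drift} with $A=0$ gives $\E\,G_0(\eta)<\theta<\E\,G_1(\eta)$. Thus the tests select $\omega$ for $G_\omega$.

To apply Lemma \ref{lem:stage}(ii), note that
\[
\p_\omega(\xi-\ell<z)\le G_\omega(z)\le\p_\omega(\xi-\ell\le z).
\]
The variable $\xi-\ell$ is nonconstant, because $\ell$ is nonconstant and independent of $\xi$. So there are $z'<z''$ with $0<G_\omega(z')\le G_\omega(z'')<1$. The fraction of $Z_j$ in $[z',z'']$ tends to $\Lambda(z'')-\Lambda(z')>0$. Hence $V_j\ge cn_j\ge cN_j$ for some $c>0$ and all large $j$.

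Here $n_j=2j^2N_j$, so $N_j^2\le N_{j+1}\le Cj^4N_j^2$ for an absolute constant $C$. Thus $N_j$ grows doubly exponentially and $N_{j+1}=N_j^{2+o(1)}$. By Lemma \ref{lem:stage}(ii), an agent $t$ in stage $j$ errs with probability $O(N_{j-2}^{-1/2})$. Since $t\le N_{j+1}=N_{j-2}^{8+o(1)}$, this is $O(t^{-1/17})$.

Suppose next that the mean of $\sigma$ exceeds $\theta$. Under $B_u$ with $u$ small, \eqref{eq:dither} gives $\E\,G_0(\eta)\ge\E\,\Lambda(-u-\xi)>\theta$. The tests then select $1$ in state $0$. By Lemma \ref{lem:stage}(i), the first agent of stage $j$ errs in state $0$ with probability tending to one. A mean below $\theta$ is treated symmetrically. This proves (i).

For (ii), suppose that $b$ satisfies adequate learning with all proper rules of mean $\theta$ and with another rule $\sigma$. Then $\sigma$ is proper and its mean is not $\theta$. For $v\in\mathbb R$, the shifted function $\Phi(\cdot+v)$ defines a proper rule with mean $\E\,\Lambda(v-\xi)$. This mean increases continuously from $0$ to $1$, so it equals $\theta$ for some $v\ne0$. Hence $b$ satisfies adequate learning with two rules whose log-odds forms are $\Psi$ and $\Psi(\cdot+2u)$, where $u=|v|/2$.

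Consider the structure $B_u$. At any prior log-odds $z$, the response of the first rule in state $1$ is at most $\Psi(z+u)$. The response of the second rule in state $0$ is at least $\Psi(z+u)$. Under the coupling, the first count therefore never exceeds the second. But their expectations, divided by $t$, tend to $1$ and $0$ respectively. This is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:complete}}]
Exchanging the labels of the states and of the actions replaces $\sigma$ by the mirrored rule $1-\sigma(1-y)$ and exchanges the two integrals in \eqref{eq:test}.

\emph{Sufficiency.} Assume \eqref{eq:test}, and let $D_A=\E[X_A(1-X_A)^2]>0$. Since $X_A=e^{-A-\xi}(1-X_A)$, monotone convergence and \eqref{eq:moment} give
\[
e^AD_A=\E\big[e^{-\xi}(1-X_A)^3\big]\longrightarrow\E e^{-\xi}=\infty\qquad\text{as }A\to\infty .
\]
For odd $j$, choose $A$ with $e^{j-A}\le D_A/(8j)$. Set
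\[
\delta_j=\frac{D_A}{4j},\qquad\theta_j=\E X_A+2\delta_j,\qquad Z_j=\Big(\min\big\{\Lambda^{-1}\big(\tfrac i{M+1}\big)-A,\,-j\big\}\Big)_{i=1}^M,
\]
where $M\ge2/\delta_j$. We have $\theta_j\le1$ because $x+x(1-x)^2\le1$ on $[0,1]$. These choices do not depend on the information structure.

By \eqref{eq:grid}, $\overline G_\omega(Z_j)$ is within $\delta_j/2$ of $\E\,G_\omega(\min\{\eta-A,-j\})$. Also $\p(\eta-A>-j)\le e^{j-A}\le\delta_j/2$. Hence $\overline G_\omega(Z_j)$ is within $\delta_j$ of $\E\,G_\omega(\eta-A)$. For $j\ge1/\kappa$, Lemma \ref{lem:drift} yields
\[
\overline G_0(Z_j)\le\E X_A+\delta_j=\theta_j-\delta_j,\qquad
\overline G_1(Z_j)\ge\E X_A+\kappa D_A-\delta_j\ge\theta_j+\delta_j .
\]
For even $j$, carry out the same construction for the mirrored rule to obtain $(Z,\theta,\delta)$, and use the test $(-Z,1-\theta,\delta)$. Mirroring the rule and the information structure replaces $G_\omega(z)$ by $1-G_{1-\omega}(-z)$. So $\overline G_0(Z_j)\le\theta_j-\delta_j$ and $\overline G_1(Z_j)\ge\theta_j+\delta_j$ hold for large even $j$ as well.

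The tests thus select $\omega$ for $G_\omega$ in every information structure. By Lemma \ref{lem:stage}(i), almost surely in state $0$, for all large $j$ every agent in stage $j$ either has prior $0$ or is a probe in an odd stage, with prior log-odds at most $-j$. In state $1$ the prior log-odds are likewise at least $j$. Complete learning follows.

\emph{Necessity.} By symmetry, assume that the first integral is finite. Choose $z_0\in\mathbb R$ with $\Phi(z_0)\ge\frac12$, and put $p_i=2\Phi(z_0+3-i)$ for integers $i\ge1$. Since $\Phi$ is monotone, \eqref{eq:moment} implies $\sum_ie^ip_i<\infty$. Choose $I\ge1$ with $\sum_{i\ge I}e^ip_i\le\frac12$, and set
\[
\alpha=1-\sum_{i\ge I}p_i,\qquad\alpha'=1-\sum_{i\ge I}e^ip_i .
\]
Both numbers lie in $[\frac12,1]$. In state $0$, let $\ell$ equal $i$ with probability $p_i$ for each $i\ge I$. Let it equal each of $\log\frac{\alpha'}{2\alpha}$ and $\log\frac{3\alpha'}{2\alpha}$ with probability $\alpha/2$. This law is nondegenerate and has $\E_0e^\ell=1$, so it defines an information structure $F$. Note that $\ell\ge\log\frac14>-2$.

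Let $G$ be the response function of $F$ in state $0$, and let $G'$ be that of $B_2$ in state $1$. We claim that
\begin{align}
G(z)&\ge G'(z)\quad\text{for all }z\le z_0-I,\label{eq:dom}\\
G(z)&=1\quad\text{whenever }G'(z)=1.\label{eq:one}
\end{align}
For \eqref{eq:dom}, both sides vanish at $-\infty$. For finite $z$ take $i=\lceil z_0-z\rceil\ge I$. Then
\[
G(z)\ge p_i\Phi(z+i)\ge\Phi(z_0+3-i)\ge\Phi(z+2)\ge G'(z).
\]
For \eqref{eq:one}, note that $G'(z)=1$ forces $\Phi(z-2)=1$, and recall that $\ell>-2$ under $F$.

Suppose that $(b,\sigma)$ satisfies complete learning. Let $k_t$ and $k'_t$ be the count processes generated by $G$ and $G'$. Their conditional probabilities of action $1$ tend almost surely to $0$ and $1$. By the strong law for bounded martingale differences,
\begin{equation}\label{eq:slln}
k_t/t\to0\quad\text{and}\quad k'_t/t\to1\quad\text{almost surely}.
\end{equation}
Since $z_t(k_t)\to-\infty$ almost surely, there are a date $T$ and a path of $k$ up to $T$, of positive probability, given which the event
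\[
\mathcal C=\{z_t(k_t)\le z_0-I\text{ for all }t\ge T\}
\]
has positive probability. Consider also the path of $k'$ up to $T$ on which action $0$ is taken whenever it has positive probability. This path has positive probability, and by \eqref{eq:one} it never overtakes the first one.

Condition the two processes on these paths and couple them from date $T$ on. On $\mathcal C$, inequality \eqref{eq:dom} applies whenever the counts coincide. So $k'_t\le k_t$ for all $t$ with positive probability. This contradicts \eqref{eq:slln}, which remains true after conditioning on events of positive probability.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:unspecified}}]
We may assume that $\sigma$ is proper and, by symmetry, that it vanishes at some interior belief. Translating $\Phi$ and all prior log-odds by the same constant does not change the process. So we may also assume that $\Phi(z)=0$ for $z<0$ and $\Phi(z)>0$ for $z>0$.

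Call $u_t$ the \emph{strength} of agent $t$. An agent of strength $u$ with prior log-odds $z$ never plays $1$ if $z<-u$. In state $0$ she plays $1$ with probability at least $\Lambda(-u)\Phi(z+u)$. Suppose, for a contradiction, that asymptotic learning holds for every sequence of strengths $u_t\ge1$.

\emph{Step 1: Freezing the count.} For each $t$ fix $\bar u_t\ge t$ that exceeds all finite values among $z_t(1),\ldots,z_t(t-2)$. To make agent $t$ an \emph{expert} is to give her strength $\bar u_t$. An expert with the low signal plays $1$ if $z_t(k_t)=\infty$ and plays $0$ otherwise.

In state $0$, all experts receive the low signal with probability at least $1-\sum_{t\ge3}e^{-t}>\frac12$. Let $\Q$ be the state-$0$ law conditioned on this event. The conditioning does not affect the other agents' signals. By our supposition,
\begin{equation}\label{eq:Q}
\Q(a_t=1)\to0\quad\text{for every choice of experts and strengths}.
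\end{equation}
A \emph{plan} is such a choice for a finite initial segment of agents. To \emph{wait} is to extend a plan by experts.

Call a level $k$ \emph{stable} if $z_t(k)<\infty$ for all large $t$. At the end of a plan, finitely many counts have positive $\Q$-probability. If we wait forever, each continues deterministically. By \eqref{eq:Q} each continuation contains finitely many actions $1$, and so ends at a stable level. Thus after a finite wait the plan is \emph{settled}: every possible count is stable, and further waiting does not change it.

Let $k_*$ be the level at which the empty plan settles. Its path rises only where the prior is $1$, so it lies weakly below every possible path of every plan. Hence every plan settles within the set $\K$ of stable levels $k\ge k_*$.

\emph{Step 2: Patterns of dates.} For every $k\in\K$ we have $z_t(k)\ge-1$ for infinitely many $t$. Otherwise, wait until all such dates have passed, and give every later agent strength $1$. In state $1$, with positive probability these finitely many experts all receive the low signal. The count is then at most $k_*$ when the wait ends, and it never exceeds $k$. This contradicts $\E_1k_t/t\to1$.

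By a diagonal argument, for each $k\in\K$ there is an infinite sequence of dates along which $z_t(i)$ converges, for every level $i$, to a limit $\zeta_k(i)\in[-\infty,\infty]$, with $\zeta_k(k)\ge-1$. Fix $u\in(1,2)$ such that $-u$ is none of the countably many numbers $\zeta_k(i)$. Put
\[
R_k=\{i\in\K:\zeta_k(i)>-u\}.
\]
Then $k\in R_k$, and $\zeta_k(i)<-u$ for $i\in\K\setminus R_k$.

\emph{Step 3: Concentrating the count.} We claim that there is $c>0$ with the following property. Every plan has a settled extension after which, for some $k\in\K$, the count lies in $R_k$ with $\Q$-probability at least $c$.

If finitely many of the sets $R_k$, say $r$ of them, cover $\K$, settle the plan and take $c=1/r$. Suppose instead that no finite collection covers $\K$. We show that $c=\frac12$ works.

Settle the plan, let $\bar k$ be its largest possible count, and let $\K'=\{k\in\K:k\le\bar k\}$. Let $k^*$ be the least element of $\K$ outside $\bigcup_{k\in\K'}R_k$. Then $k^*>\bar k$. Put $W=\{i\in\K:i\le k^*\}$, and wait until $z_t(i)<\infty$ for all $i\in W$ at all later dates. Since $\K'$ and $W$ are finite, there is $\epsilon>0$ such that, for each $k\in\K'$, infinitely many dates $t$ satisfy
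\begin{equation}\label{eq:push}
z_t(k^*)<-u\qquad\text{and}\qquad z_t(i)\ge-u+\epsilon\ \text{ for all }i\in R_k\cap W .
\end{equation}
A \emph{$k$-push} consists of waiting for such a date, inserting one agent of strength $u$, and waiting until the plan is settled again.

Neither the inserted agent nor an expert plays $1$ at count $k^*$ under $\Q$. So after each push the count is still in $W$. A $k$-push raises any count in $R_k\cap W$ with probability at least $\rho=\Lambda(-u)\Phi(\epsilon)>0$. By the choice of $k^*$, every level in $W\setminus\{k^*\}$ belongs to $R_k$ for some $k\in\K'$. Hence a cycle made of one $k$-push for each $k\in\K'$ raises any count in $W\setminus\{k^*\}$ with probability at least $\rho$. After enough cycles the count equals $k^*\in R_{k^*}$ with probability at least $\frac12$. This proves the claim.

\emph{Step 4: Forcing errors.} Given a plan, extend it as in Step 3, obtaining a set $R_k$. Wait for a date at which $z_t(i)>-2$ for each of the finitely many possible counts $i\in R_k$. Insert an agent of strength $3$. She plays $1$ with $\Q$-probability at least $c\,\Lambda(-3)\Phi(1)>0$. This bound does not depend on the plan, and later extensions do not affect it. Repeating the procedure forever defines a sequence of strengths that violates \eqref{eq:Q}.
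\end{proof}

It remains to prove the claim about interior priors made in Section \ref{sec:ext}.

\begin{lemma}\label{lem:interior}
For every proper rule $\sigma$ there is a prior formation function with values in $(0,1)$ that satisfies adequate learning with $\sigma$. Under \eqref{eq:test} there is one that satisfies complete learning.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:interior}}]
For $v>0$, Markov's inequality gives
\[
G_0(-v)\le\Phi(-v/2)+\p_0(\ell>v/2)\le\Phi(-v/2)+e^{-v/2}.
\]
A symmetric bound holds for $1-G_1(v)$. So there are $v_t\to\infty$ such that $G_0(-v_t)\le2^{-t}$ and $G_1(v_t)\ge1-2^{-t}$ in every information structure. Take the staged function from the proof of Theorem \ref{th:adequate} (with $\theta$ the mean of $\sigma$) or of Theorem \ref{th:complete}. Modify it by replacing the log-odds $\pm\infty$ of agent $t$ by $\pm v_t$.

Fix an information structure and consider state $0$; state $1$ is symmetric. With probability at least $1-2^{-N_j}$ we have $U_t>2^{-t}$ for all $t>N_j$. On this event, from stage $j$ on, a modified agent plays $1$ at a given count only if the unmodified agent does. The two act alike unless the unmodified prior is $1$.

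Start a coupled unmodified process at stage $j$ from the count of the modified process. By \eqref{eq:good}, for large $j$ its mode at stage $j+2$ is $0$ with probability at least $1-2e^{-N_j}$. On the event above the modified count is weakly lower, so it is then also at most $c_{j+2}$.

Now start a new unmodified process from the modified count at stage $j+2$. If it begins in mode $0$, it keeps that mode forever with probability at least $1-\sum_{i\ge j+2}e^{-N_i}$, and then it never uses the prior $1$. Thus, with probability tending to one as $j\to\infty$, the modified process coincides from stage $j+2$ on with an unmodified process. Lemma \ref{lem:stage} applies to the latter from each of its finitely many starting counts. Letting $t\to\infty$ and then $j\to\infty$, and using $v_t\to\infty$, transfers both learning properties to the modified function.
\end{proof}

\end{document}
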